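# Exact Tree-Projection of Noisy Signals on Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projecting a signal onto the tree-sparsity model means finding the heaviest rooted subtree with $k$ nodes in a weighted tree with $n$ nodes. In the worst case this problem is equivalent to $(\min,+)$-convolution, and the best known exact algorithms take close to quadratic time. Fast methods have therefore settled for approximate projections.**

**We show that observation noise changes the complexity of the exact problem. We give an algorithm that always returns an optimal projection. For every tree of height $h$, every $k\le n/2$, and every signal observed in Gaussian noise at a bounded signal-to-noise ratio, its expected runtime is $\widetilde O(n\min\{h^{2/3},n^{1/3}\})$. This is at most $\widetilde O(n^{4/3})$ whatever the shape of the tree, and the dependence on the signal-to-noise ratio is polynomial. On wavelet trees, the method computes the maximum-likelihood estimate of any tree-sparse signal in nearly linear expected time, at any noise level.**

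## I. Introduction

The large coefficients of many signals are arranged hierarchically: a coefficient matters only if its parent does. Wavelet expansions are the standard example, and exploiting this structure reduces the number of measurements needed in compressive sensing [1]. The basic computational step is *tree-projection*. Given $x\in\mathbb R^n$ indexed by a rooted tree, we must find the rooted subtree $\Omega$ with $k$ nodes that minimizes $\|x-x_\Omega\|_p$.

Dynamic programming solves this problem in time $O(nk)$ [2], [3]. To avoid that cost, Hegde, Indyk, and Schmidt [4] combined Donoho's Lagrangian relaxation [5] with a binary search. Their algorithm takes near-linear time but loses constant factors in both error and sparsity. Later work achieved error $1+\varepsilon$ without extra nodes [3], [6].

Exact projection has remained expensive. On general trees it is equivalent to $(\min,+)$-convolution under subquadratic reductions [3], [7]. The recent breakthrough of Alman and Vassilevska Williams [8] gives a truly subquadratic algorithm, but its exponent is very close to 2. Even for weights in $\{0,1\}$, the best bound we know of is $\widetilde O(n^{3/2})$, via monotone convolution [9].

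The hard instances rely on finely tuned weights, whereas the signals we project are usually noisy. We therefore study inputs of the form

$$x=f+\sigma g,\qquad g\sim N(0,I_n),\quad \sigma>0, \tag{1}$$

where an adversary chooses the tree, $k$, and $f$. Our main result (Theorem 2) is an exact algorithm whose expected runtime, for $k\le n/2$ and a tree of height $h$, is

$$\widetilde O\big(n\cdot\min\{h^{2/3},\,n^{1/3}\}\big)\cdot\big(1+\|f\|_\infty/\sigma\big)^{O(1)} .$$

The algorithm is given neither $f$ nor $\sigma$. On shallow trees, only the distance from $f$ to the model matters (Theorem 3). We do not know whether the exponent $4/3$ for deep trees can be lowered to 1.

Noise does not make the Lagrangian relaxation nearly tight. On a path with signal only in its lower half, for example, the relaxation skips a constant fraction of all values of $k$. Our algorithm instead cuts the tree into nested blocks and keeps, for each block, a window of possible values for the number of selected nodes. It repeatedly solves the problem to additive accuracy $\Delta$, shrinks the windows, and halves $\Delta$. Two facts make this fast.

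First, the errors of the relaxation over all blocks of one size sum to at most that size, however many blocks there are. This lets us use coarse arithmetic in small blocks.

Second, a *quadratic isolation* property shows that noise shrinks the windows in proportion to $\sqrt\Delta$. Processing a window of length $W$ costs a multiple of $(W^2/\Delta)^{2/3}$, so the shorter windows pay for the higher accuracy.

Our results are asymptotic, and we have not optimized logarithmic factors.

## II. Background

### A. Tree-Sparsity

Let $T$ be a rooted tree with $n\ge2$ nodes and arbitrary degrees. Its height $h$ is the largest number of nodes on a root-to-leaf path. A *support* in a rooted tree or forest is a set of nodes closed under taking ancestors. For $1\le k<n$, let $\mathbb M_k$ be the family of supports of $T$ with $k$ nodes. Let $\mathcal M_k$ be the set of vectors that vanish outside some member of $\mathbb M_k$.

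Fix $1\le p<\infty$ and put $w_i=|x_i|^p$. Tree-projection maximizes $w(\Omega)=\sum_{i\in\Omega}w_i$ over $\mathbb M_k$. The *profile* $F(\ell)$ is the largest weight of a support with $\ell$ nodes. For $\Omega\in\mathbb M_k$ we write $\mathrm{gap}(\Omega)=F(k)-w(\Omega)$.

We count arithmetic operations and comparisons on the weights at unit cost, and we round only numbers of magnitude $n^{O(1)}$. The notation $\widetilde O$ hides powers of $\log n$ and constants depending on $p$. Throughout, $L=\lceil\log_2n\rceil$.

### B. Convolution

An *array* is a real function on an interval of integers. We write

$$(A\oplus B)(\ell)=\max_{i+j=\ell}\big(A(i)+B(j)\big),$$

and $\widehat A$ denotes the least concave majorant of $A$. The least concave majorant of $A\oplus B$ is $\widehat A\oplus\widehat B$, which can be computed in linear time by merging slopes.

An array is *regular* if its consecutive differences lie in $[0,1]$. The profile of a forest with weights in $[0,1]$ is regular, because supports can be grown or shrunk one node at a time.

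We use two published algorithms. Both apply to integer arrays of length at most $W\le n+1$ with entries of magnitude $n^{O(1)}$.

**Fact 1** (Bringmann and Cassis [10]). *If $\widehat A-A\le M$ and $\widehat B-B\le M$, where $M\ge1$, then $A\oplus B$ can be computed in time $\widetilde O(WM)$.*

**Fact 2** (Bringmann, Dürr, and Polak [11], extending [9]). *If $A$ and $B$ are nondecreasing with entries in $\{0,\dots,M\}$, where $M\ge1$, then $A\oplus B$ can be computed in expected time $\widetilde O(W\sqrt M)$.*

### C. Smoothed Analysis

Model (1) is an instance of smoothed analysis [12]. The closest work in this area is by Beier and Vöcking. In [13] they use a version of the isolation lemma [14] to show that perturbed weights can be rounded without changing the optimum. For tree-projection this produces integer weights of size about $n^2$, for which nothing better than the worst-case bound is known. In [15] they analyze "core" algorithms for random knapsack instances, which fix most variables using a relaxation.

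Our windows play the role of a core that is refined repeatedly. Discarding the states of a dynamic program according to the best solution passing through them is also familiar from structured prediction [16].

## III. Exact Tree-Projection

This section makes no probabilistic assumption on the input. Except in Lemma 1, the weights lie in $[0,1]$. We fix an optimal support $\Omega^*\in\mathbb M_k$.

### A. The error of the Lagrangian relaxation

For a forest, let $\Phi(\lambda)=\max_\Omega\,(w(\Omega)-\lambda|\Omega|)$, where $\Omega$ ranges over all supports. This is the relaxation solved in [4], [5].

**Lemma 1.** *Consider a forest of height at most $H$ with nonnegative weights and profile $G$, and let $\ell$ be at most its number of nodes. Let $\lambda\ge0$ be the smallest multiplier for which some maximizer in $\Phi(\lambda)$ has at most $\ell$ nodes. Then*

$$G(\ell)\ge\Phi(\lambda)+\lambda\ell-H\lambda .$$

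*If the weights lie in $[0,1]$, then $\widehat G(\ell)-G(\ell)\le H$.*

*Proof:* Some maximizer has at least $\ell$ nodes. For $\lambda=0$ we take the whole forest, and for $\lambda>0$ we take a limit of smaller multipliers. Maximizers are closed under union and intersection. Hence there are maximizers $\Omega^-\subseteq\Omega^+$ with $|\Omega^-|\le\ell\le|\Omega^+|$.

Add the nodes of $\Omega^+\setminus\Omega^-$ to $\Omega^-$ in preorder until the size is $\ell$. At most $H$ added nodes lie on the path to the last one, and each changes the objective by at least $-\lambda$. The other added nodes form disjoint sets $\Omega^+\cap T_u$, where $T_u$ is the full subtree at $u$. Each such set contributes a nonnegative amount, since otherwise deleting it would improve $\Omega^+$. This proves the first claim.

The second follows from $\widehat G(\ell)\le\Phi(\lambda)+\lambda\ell$ and $\lambda\le\max_iw_i$. ∎

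### B. Cutting the tree into blocks

Number the nodes $1,\dots,n$ in preorder, always visiting a child with the largest subtree last. For a *cut* $c\in\{0,\dots,n\}$, define

$$P_c=\{u\le c:\ u\text{ has a child greater than }c\}.$$

Every $u\in P_c$ other than $c$ is an ancestor of $c$. The path from $u$ to $c$ enters a child that is not the last one, so the subtree size at least halves at that step. Thus $P_c$ is a chain of at most $L+1$ nodes. The *state* $\Omega\cap P_c$ of a support at $c$ is a prefix of this chain and has at most $L+2$ possible values.

Halve the interval $\{1,\dots,n\}$ recursively, as evenly as possible, down to singletons. We call the resulting intervals *blocks*. The non-singleton blocks occupy $L$ levels, and sizes within a level differ by a factor of at most 2.

The state of a support at the block $I=(a,b]$ is the pair of its states at $a$ and $b$. We consider only combinations of states that some support realizes. This is easy to test: no node prescribed to be present may equal, or descend from, a node prescribed to be absent.

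For $X=I$ or $X=I^c$, an *$s$-piece* of $X$ is a set $\Omega\cap X$, where $\Omega$ is a support with state $s$ at $I$. Let $F_{X,s}(\ell)$ be the largest weight of an $s$-piece with $\ell$ nodes.

**Lemma 2.** *Let $\Omega$ have state $s$ at $I=(a,b]$.*

*(i) Replacing $\Omega\cap I$ by any $s$-piece of $I$ gives a support with unchanged states at all cuts $c\le a$ and $c\ge b$. Replacing $\Omega\cap I^c$ by any $s$-piece of $I^c$ gives a support with unchanged states at all cuts $a\le c\le b$.*

*(ii) For $X\in\{I,I^c\}$, the $s$-pieces of $X$ are the unions of one fixed set with the supports of a forest. This forest lies in $X$ and has height at most $h$. In particular, $F_{X,s}$ is regular.*

*Proof:* Every edge between $I$ and $I^c$ has its upper end in $P_a\cup P_b$, where all supports with state $s$ agree. So both replacements give supports. The set $P_c\cap I$ is empty for $c\le a$ and is contained in $P_b$ for $c\ge b$. For $a\le c\le b$ we have $P_c\setminus I\subseteq P_a$. This proves (i).

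For (ii), the state forces in its present nodes and their ancestors, and forces out its absent nodes and their descendants. The remaining nodes induce a forest, in which any support may be chosen. No edge of this forest joins $I$ to $I^c$. ∎

Suppose $I$ has halves $I_1,I_2$. A *triple* $(s,s_1,s_2)$ consists of the states of one support at $I,I_1,I_2$. There are $O(L^3)$ triples. By Lemma 2(i), the pieces in $I_1$, $I_2$, and $I^c$ can be replaced independently without changing the triple. Therefore

$$F_{I_1,s_1}\oplus F_{I_2,s_2}\le F_{I,s},\qquad F_{I^c,s}\oplus F_{I_2,s_2}\le F_{I_1^c,s_1}. \tag{2}$$

If $s$ is the state of $\Omega^*$ at $I$, optimality and Lemma 2(i) give $F_{X,s}(|\Omega^*\cap X|)=w(\Omega^*\cap X)$. We define the *deficiency* of $X$ as

$$d_X=\widehat F_{X,s}(|\Omega^*\cap X|)-w(\Omega^*\cap X)\ge0 .$$

The next bound is in the spirit of the Shapley–Folkman estimates of duality gaps [17].

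**Lemma 3.** *Pairwise disjoint blocks of size at most $m$ satisfy $\sum_Id_I\le\min\{m,h\}$. Moreover, every block satisfies $d_{I^c}\le h$.*

*Proof:* Fix the states of $\Omega^*$ at the given blocks, and fix $\Omega^*$ outside them. By Lemma 2, the remaining choices are the supports of one forest of height at most $\min\{m,h\}$. Up to a shift, its profile $G$ is the convolution of the arrays $F_{I,s}$.

Let $\ell$ be the number of nodes of $\Omega^*$ in this forest. By optimality, these nodes have weight $G(\ell)$. Since $\widehat G$ is the equally shifted convolution of the $\widehat F_{I,s}$, we get $\sum_Id_I\le\widehat G(\ell)-G(\ell)$. Now apply Lemma 1. The second claim is Lemma 1 for the forest in $I^c$. ∎

### C. Merging two arrays

Lemma 3 allows errors proportional to the deficiency. The following subroutine uses this freedom.

**Lemma 4.** *Let $A,B$ be regular arrays of length at most $W\le n+1$. Let $\gamma,\eta\ge n^{-O(1)}$ with $\eta\le1$. There is a procedure* MERGE$(A,B,\gamma,\eta)$ *that returns an array $C\le A\oplus B$ such that, for all $i,j$,*

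$$C(i+j)\ge A(i)+B(j)-\gamma-\eta\, d(i,j),$$

*where $d(i,j)=(\widehat A\oplus\widehat B)(i+j)-A(i)-B(j)$. Its expected runtime is*

$$\widetilde O\big(\min\{W^2,\ W/\eta,\ W+W^{3/2}/\sqrt\gamma\}\big).$$

*Proof:* Subtract the first entry from each array, so that all entries lie in $[0,W]$. We describe three methods and run the one with the smallest bound.

Direct evaluation gives the first bound. For the third, round the entries down to multiples of $\gamma/2$ and apply Fact 2.

For the second, put $E=\widehat A\oplus\widehat B$. Let $v$ run through $\gamma,2\gamma,4\gamma,\dots$, stopping at the first value that is at least $2W$. Let $A_v$ be $\max\{A,\widehat A-2v\}$ rounded down to multiples of $\eta v/4$, and define $B_v$ likewise. After rescaling, Fact 1 applies with $M=O(1/\eta)$ and yields $C_v=A_v\oplus B_v$. Discard the entries with $C_v(\ell)\le E(\ell)-2v$, and let $C$ be the maximum of the remaining entries over $v$.

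Suppose a retained entry is attained by $(i,j)$. Since $E(i+j)\ge\widehat A(i)+\widehat B(j)$ and $B_v\le\widehat B$, we have $A_v(i)>\widehat A(i)-2v$. This forces $A_v(i)\le A(i)$. Similarly $B_v(j)\le B(j)$, so $C\le A\oplus B$.

Conversely, fix $(i,j)$ and put $d=d(i,j)\le2W$. The smallest listed $v\ge d$ satisfies $v\le\max\{\gamma,2d\}$. We have

$$C_v(i+j)\ge A(i)+B(j)-\eta v/2>E(i+j)-2v .$$

So this entry is retained, and its loss is at most $\eta v/2\le\gamma+\eta d$. ∎

### D. Shrinking the windows

For each block $I$ and state $s$ we keep a *window* $Z[I,s]$, a possibly empty interval of candidate values for $|\Omega\cap I|$. The windows are *valid* if $|\Omega^*\cap I|\in Z[I,s]$ whenever $s$ is the state of $\Omega^*$ at $I$.

Alg. 1 computes lower bounds $\mathrm{In}[I,s]\le F_{I,s}$ and $\mathrm{Out}[I,s]\le F_{I^c,s}$ on these windows. Undefined entries count as $-\infty$, and merges with an empty array are skipped. For accuracy $\Delta$ and a block of size $m$, we set

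$$\varepsilon=\frac{\Delta}{40L},\qquad \gamma_I=\frac{\varepsilon m}{n},\qquad \eta_I=\frac{\varepsilon}{\Delta+\min\{m,h\}} .$$

To *regularize* a table $A$, we delete its leading and trailing infinite entries and replace $A(\ell)$ by

$$\max_{\ell'}\big(A(\ell')-\max\{0,\ell'-\ell\}\big).$$

This takes two linear scans and produces a regular array. It decreases no entry, and it preserves any upper bound by a regular array.

**Algorithm 1** (SHRINK) One round at accuracy $\Delta$

```
1:  function Shrink(Δ)
2:    for each block I, bottom-up, and each state s do
3:      if |I| = 1 then In[I,s] ← F_{I,s}
4:      else In[I,s] ← max over triples (s,s1,s2) of
                       Merge(In[I1,s1], In[I2,s2], γ_I, η_I)
5:      restrict In[I,s] to Z[I,s] and regularize
6:    Out[root] ← the array with the single value 0 at index 0
7:    for each block I with |I| > 1, top-down, each ordering
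          (I1,I2) of its halves, and each state s1 do
8:      Out[I1,s1] ← max over triples (s,s1,s2) of
                     Merge(Out[I,s], In[I2,s2], γ_I, η_I)
9:      restrict Out[I1,s1] to k − Z[I1,s1] and regularize
10:   V ← In[root](k)
11:   for each block I and each state s do
12:     Z[I,s] ← smallest interval containing every ℓ with
                 In[I,s](ℓ) + Out[I,s](k−ℓ) ≥ V − Δ/2
```

**Lemma 5.** *If the windows are valid before* SHRINK$(\Delta)$*, they are valid afterwards. Moreover, each endpoint of a new nonempty window $Z[I,s]$ equals $|\Omega\cap I|$ for some $\Omega\in\mathbb M_k$ with state $s$ at $I$ and $\mathrm{gap}(\Omega)\le\Delta$.*

*Proof:* By (2) and Lemma 4, all tables are lower bounds on the corresponding profiles. Evaluate them at the states and counts of $\Omega^*$. Let $e_I\ge0$ be the amount by which In falls short of $w(\Omega^*\cap I)$. Let $o_I\ge0$ be the amount by which Out falls short of $w(\Omega^*\cap I^c)$.

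Singletons have $e_I=0$. In line 4, the relevant quantity $d(i,j)$ is at most $d_I+e_{I_1}+e_{I_2}$. Hence

$$e_I\le(1+\eta_I)(e_{I_1}+e_{I_2})+\gamma_I+\eta_Id_I .$$

On each level, $\sum\gamma_I\le\varepsilon$, and Lemma 3 gives $\sum\eta_Id_I\le2\varepsilon$. Since $\eta_I\le1/(40L)$, the factors $1+\eta_I$ along a chain of blocks have product at most 2. Unrolling the recursion shows that

$$\sum_Ie_I\le6L\varepsilon\quad\text{for every family of disjoint blocks.} \tag{3}$$

In line 8, the quantity $d(i,j)$ is at most $h+o_I+e_{I_2}$ by Lemma 3. It is also at most $2|I|$, since each input array varies by at most $|I|$. Hence

$$o_{I_1}\le(1+\eta_I)(o_I+e_{I_2})+3\varepsilon .$$

Unroll this from the root block, where $o=0$. A block and the siblings met on the way to it are pairwise disjoint. So (3) gives

$$e_I+o_I\le2\,(6L\varepsilon+3L\varepsilon)<\Delta/2 .$$

In particular, $F(k)-\Delta/2\le V\le F(k)$, and the counts of $\Omega^*$ pass the test in line 12. Conversely, a count $\ell$ that passes satisfies $F_{I,s}(\ell)+F_{I^c,s}(k-\ell)\ge F(k)-\Delta$. By Lemma 2(i), the two maximizing pieces form the required support. ∎

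**Algorithm 2** (EXACTTREE) Exact tree-projection

```
1:  function ExactTree(w, k)
2:    Z[I,s] ← {0,…,|I|} for all I and s;  Z[root] ← {k}
3:    for Δ = n, n/2, n/4, …, ending with the first Δ ≤ 1/n do
4:      Shrink(Δ)
5:    repeat lines 2–5 of Shrink, with exact convolution by
          direct evaluation and without regularization
6:    return the support found by backtracking from In[root](k)
```

We bound the runtime of Alg. 2 in terms of two properties of the input. The first says that additional nodes are worth something. For some $0<\theta\le1$ and $D\ge1$,

$$F(k)-F(k-j)\ge\theta\,(j-D)\qquad(0\le j\le k). \tag{4}$$

The second says that moving weight into or out of a block has a quadratic cost. For some $\Delta_0\in(0,\infty]$ and numbers $K_I$, every block $I$ and every $\Omega\in\mathbb M_k$ with $\mathrm{gap}(\Omega)<\Delta_0$ satisfy

$$\big(w(\Omega\cap I)-w(\Omega^*\cap I)\big)^2\le K_I\cdot\mathrm{gap}(\Omega). \tag{5}$$

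**Theorem 1.** *For all weights in $[0,1]$,* EXACTTREE *returns an optimal support in expected time $\widetilde O(n^2)$. Put $\mu=\min\{h^{2/3},n^{1/3}\}$. Under (4) and (5), the expected runtime is*

$$\widetilde O\Big(nD^2+\frac{nh}{\Delta_0}+\mu\,\theta^{-4/3}\sum_I(K_I+|I|)^{2/3}\Big).$$

*Proof:* The windows stay valid by Lemma 5. In the final pass, every finite entry is the weight of an actual piece, and the pieces of $\Omega^*$ are available. So the output is optimal. There are $O(L)$ rounds with $O(L^3)$ merges per block, and $\sum_I|I|^2=O(n^2)$. This gives the first runtime bound.

Next we bound the windows after a round with $\Delta<\Delta_0$. Let $\Omega,\Omega'$ be the supports from Lemma 5 for the upper and lower endpoints of $Z[I,s]$. Let $j$ be the difference of the endpoints, and put $m=|I|$. The support $(\Omega'\cap I)\cup(\Omega\cap I^c)$ has $k-j$ nodes. By (5), its weight is at least $F(k)-\Delta-2\sqrt{K_I\Delta}$. So (4) gives

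$$\theta(j-D)\le\Delta+2\sqrt{K_I\Delta}.$$

We also have $j\le m$ and $\min\{m,\Delta/\theta\}\le\sqrt{m\Delta}/\theta$. Thus $j\le D+3\sqrt{\Delta(K_I+m)}/\theta$, and the window length $W=j+1$ satisfies

$$W\le4D\qquad\text{or}\qquad W^2/\Delta\le36\,(K_I+m)/\theta^2 . \tag{6}$$

Now consider a merge at accuracy $\Delta$ in a block of size $m$. Let $W$ be the length of the longest window of this block and its two halves. Up to logarithmic factors and an additive term $W$, Lemma 4 bounds the cost by each of

$$t_1=W^2,\qquad t_2=\frac{W\min\{m,h\}}{\Delta},\qquad t_3=W^{3/2}\sqrt{\frac n{\Delta m}} .$$

Their weighted geometric means satisfy

$$t_1^{1/3}t_2^{2/3}\le h^{2/3}\Big(\frac{W^2}\Delta\Big)^{2/3},\qquad t_2^{1/3}t_3^{2/3}\le n^{1/3}\Big(\frac{W^2}\Delta\Big)^{2/3}.$$

Hence the merge costs $\widetilde O\big(m+\mu\,(W^2/\Delta)^{2/3}\big)$.

In the first round, and in rounds with $2\Delta\ge\Delta_0$, we use $t_2$ and $\sum_I|I|=O(nL)$. These rounds cost $\widetilde O(n+nh/\Delta_0)$.

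In every other round, (6) holds with $2\Delta$ in place of $\Delta$. Merges with $W\le4D$ cost $\widetilde O(nD^2)$ in total. We charge each remaining merge to the block that owns its longest window. Every block is charged $\widetilde O(1)$ times, which gives the sum in the theorem.

The final pass is covered in the same way. If the last $\Delta$ is less than $\Delta_0$, then (6) holds, and $W^2=O((W^2/\Delta)^{2/3})$ because $W\le n+1$ and $\Delta\le1/n$. Otherwise $nh/\Delta_0\ge n^2$ already bounds its cost. ∎

## IV. Runtime on Noisy Signals

### A. Quadratic isolation

We obtain (5) by rescaling the weights in a block. Under this operation, the weight of each support is an affine function of the scale. The first lemma shows that few scales violate (5), using the covering argument behind the Hardy–Littlewood maximal inequality. The second shows that a noisy signal is unlikely to sit at such a scale.

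**Lemma 6.** *Consider finitely many affine functions $\varphi_j(r)=c_j+\alpha_jr$ whose slopes lie in an interval of length $S$, and let $\varphi=\max_j\varphi_j$. For $z>0$, call $r$ bad if there are $j,j^*$ with $\varphi_{j^*}(r)=\varphi(r)$ and*

$$(\alpha_j-\alpha_{j^*})^2>z\,\big(\varphi(r)-\varphi_j(r)\big).$$

*Then the bad points have Lebesgue measure at most $16S/z$.*

*Proof:* The derivative of $\varphi$ is a nondecreasing step function. Let $\nu$ be the measure given by its jumps, which has total mass at most $S$.

Let $r$ be bad and not a breakpoint. Put $\delta=|\alpha_j-\alpha_{j^*}|>0$ and $t=2\delta/z$, so that $\varphi(r)-\varphi_j(r)<\delta t/2$. If $\alpha_j>\alpha_{j^*}$, then

$$\varphi(r+t)\ge\varphi_j(r+t)>\varphi(r)+(\alpha_{j^*}+\delta/2)\,t .$$

So the slope rises by more than $\delta/2$ on $(r,r+t)$. The case $\alpha_j<\alpha_{j^*}$ is symmetric. In both cases, the interval $J=(r-t,r+t)$ satisfies $|J|<8\nu(J)/z$.

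A compact set of such points is covered by finitely many of these intervals. In a minimal subcover, no point lies in more than two of them. Their total length is therefore at most $16S/z$. ∎

For a set $U$ of nodes, let $x^{(r)}$ be $x$ with its coordinates in $U$ multiplied by $r^{1/p}$. This multiplies the weights in $U$ by $r$.

**Lemma 7.** *Let $\mathcal E\subseteq\mathbb R^n$ be measurable and let $U$ be nonempty. Suppose that $\{r\in[1,2]:x^{(r)}\in\mathcal E\}$ has measure at most $\beta$ for every $x$ with nonzero coordinates. Then, under (1),*

$$\Pr[x\in\mathcal E]\le\beta\Big(2+\sqrt{2|U|+\|f_U\|_2^2/\sigma^2}\Big).$$

*Proof:* Describe each $x_i$ with $i\in U$ by its sign and by $\ln|x_i|$. The map $x\mapsto x^{(r)}$ translates these logarithms by $t=(\ln r)/p$. Let $\pi(t)$ be the joint density in the new coordinates, restricted to one line in this direction.

Partition the line into intervals $J$ of length $(\ln2)/p$. Each meets $\mathcal E$ in measure at most $\beta/p$. Therefore

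$$\int_{J\cap\mathcal E}\pi\le\frac\beta p\,\sup_J\pi\le\frac\beta p\Big(\frac p{\ln2}\int_J\pi+\int_J|\pi'|\Big).$$

Summing over intervals and signs, and integrating over all lines, gives $\Pr[x\in\mathcal E]\le\beta\,(2+\mathbb E|\pi'/\pi|)$. Differentiating the density yields

$$\pi'/\pi=\sum_{i\in U}\big(1-g_i^2-f_ig_i/\sigma\big).$$

The terms are independent and centered, with variances $2+f_i^2/\sigma^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

We will use two elementary facts. First, integrating the tail shows that

$$\Pr[K>z]\le Q/z\ \text{ for all }z>0\quad\Longrightarrow\quad\mathbb E\,K^{2/3}\le3Q^{2/3}. \tag{7}$$

Second, the event $\mathcal G=\{\|g\|_\infty\le2\sqrt{\ln n}\}$ fails with probability at most $2/n$. By Theorem 1, input events of probability $O(1/n)$ contribute only $\widetilde O(n)$ to the expected runtime.

### B. Arbitrary trees

**Theorem 2.** *Let $T$ be any rooted tree with $n$ nodes and height $h$, and let $k\le n/2$. Let $x$ follow (1), and put $\rho=1+\|f\|_\infty/\sigma$. Then* EXACTTREE*, run on the weights $|x_i|^p/\|x\|_\infty^p$, returns an optimal tree-projection of $x$ in expected time*

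$$\widetilde O\Big(n\cdot\min\{h^{2/3},n^{1/3}\}\cdot\rho^{(4p+2)/3}\Big).$$

*Proof:* We first establish (4). Call a node *weak* if $|x_i|\le\sigma/20$. Nodes are weak independently, each with probability at most $1/16$. The probability that at least $n/2$ nodes are weak is at most $2^n16^{-n/2}=2^{-n}$. The probability that some downward path of $L$ nodes is entirely weak is at most $n16^{-L}\le n^{-3}$. We may assume that neither event occurs and that $\mathcal G$ holds.

A support with at most $n/2$ nodes then misses some node that is not weak. Walk down towards that node and stop at the first non-weak node outside the support. This adds at most $L$ nodes and gains normalized weight at least

$$\kappa=\big(20\,(\|f\|_\infty/\sigma+2\sqrt{\ln n})\big)^{-p}.$$

Starting from a best support of size $k-j$, we can do this $\lfloor j/L\rfloor$ times without exceeding $k$ nodes. So (4) holds with $D=L$ and $\theta=\kappa/L$. In particular, $1/\theta=\widetilde O(\rho^p)$.

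Next take $\Delta_0=\infty$. For a block $I$ of size $m$, let $K_I$ be the least constant for which (5) holds for every optimal $\Omega^*$. We apply Lemma 7 with $U=I$ and $\mathcal E=\{K_I>z\}$.

Fix a base point $x$ with normalized weights $w$, and consider the functions

$$\varphi_\Omega(r)=w(\Omega\cap I^c)+r\,w(\Omega\cap I),\qquad\Omega\in\mathbb M_k .$$

Their slopes $\alpha_\Omega$ lie in $[0,m]$. For $r\in[1,2]$, the normalized weight of $\Omega$ at $x^{(r)}$ is $\varphi_\Omega(r)$ divided by a number that is at least 1 and does not depend on $\Omega$. So $K_I>z$ at $x^{(r)}$ implies

$$r^2(\alpha_\Omega-\alpha_{\Omega^*})^2>z\,\big(\varphi(r)-\varphi_\Omega(r)\big)$$

for some $\Omega$ and some $\Omega^*$ that is optimal at $r$. By Lemma 6 with $z/4$ in place of $z$, these $r$ have measure at most $64m/z$.

Lemma 7 now gives $\Pr[K_I>z]=O(m^{3/2}\rho/z)$. By (7),

$$\mathbb E\,(K_I+m)^{2/3}=O(m\rho^{2/3}).$$

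The block sizes sum to $O(nL)$, so Theorem 1 gives the claim. ∎

Polynomially small noise does not change the optimal value of an instance with polynomially bounded integer weights, once the answer is rounded. Removing $\rho$ from Theorem 2 would therefore give the same bound in the worst case.

### C. Wavelet trees and other shallow trees

In wavelet applications, a few coarse coefficients may be far above the noise level, so that $\rho$ is large. On shallow trees we can clip such coefficients.

For the unnormalized weights $w_i=|x_i|^p$, define

$$\tau=\min_{\Omega\in\mathbb M_k}\ \max_{i\notin\Omega}w_i .$$

This is the $(k+1)$-st largest of the subtree maxima $\max_{i\in T_u}w_i$, so it can be found in linear time. If $\tau=0$, then $x\in\mathcal M_k$ and we return $x$. Otherwise we run EXACTTREE on the weights $\min\{1,\,w_i/(3h\tau)\}$.

**Theorem 3.** *This procedure returns an optimal tree-projection for every input. Under (1), for every $k<n$, its expected runtime is*

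$$\widetilde O\big(h^4\,n\,\rho_0^{2/3}\big),\qquad\text{where }\ \rho_0=1+\frac1\sigma\min_{f'\in\mathcal M_k}\|f-f'\|_\infty .$$

*Proof:* Let $\lambda$ be the multiplier from Lemma 1 for $\ell=k$. We first show that

$$\tau/h\le\lambda\le\tau. \tag{8}$$

Some support of size $k$ contains all nodes of weight greater than $\tau$. Intersecting it with a maximizer of $\Phi(\tau)$ gives another maximizer, so $\lambda\le\tau$. Conversely, every maximizer of $\Phi(\lambda)$ contains all nodes of weight greater than $h\lambda$, since adding the path to such a node would improve it. One maximizer has at most $k$ nodes, so $\tau\le h\lambda$.

If $\Omega\in\mathbb M_k$ misses node $i$, adding the path to $i$ shows that $\Phi(\lambda)\ge w(\Omega)-\lambda k+w_i-h\lambda$. With Lemma 1 and (8), this gives $\mathrm{gap}(\Omega)\ge w_i-2h\tau$. Call $i$ *heavy* if $w_i\ge3h\tau$. Then every support with gap less than $h\tau$ contains all heavy nodes.

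The clipped weights $\min\{w_i,3h\tau\}$ have the same $\tau$ and the same heavy nodes, so these statements hold for them too. On supports containing all heavy nodes, the two objectives differ by a constant. They therefore have the same optimal supports and the same gaps below $h\tau$. This proves correctness.

For the runtime, apply Lemma 1 and (8) to the clipped weights. Since $F(k-j)\le\Phi(\lambda)+\lambda(k-j)$, we get $F(k)-F(k-j)\ge\lambda(j-h)$. After division by $3h\tau$, property (4) holds with $D=h$ and $\theta=1/(3h^2)$.

It remains to establish (5) with $\Delta_0=1/3$. Put $t=\sigma(\rho_0+2\sqrt{\ln n})$. On $\mathcal G$ we have $\tau\le t^p$. For a block $I$ of size $m$, let

$$U=\{i\in I:\ |f_i|\le4ht\}.$$

On $\mathcal G$, every node of $I\setminus U$ has $|x_i|\ge3ht$ and is heavy. In terms of the original weights, let $K_I$ be the least constant such that

$$\big(w(\Omega\cap U)-w(\Omega^*\cap U)\big)^2\le3h\tau\,K_I\cdot\mathrm{gap}(\Omega)$$

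whenever $\Omega^*$ is optimal and $\mathrm{gap}(\Omega)<h\tau$. Heavy nodes cancel from these differences. So on $\mathcal G$, the normalized clipped weights satisfy (5) with this $K_I$. If $U$ is empty, then $K_I=0$.

Otherwise, fix a base point with weights $w$ and threshold $\tau_1$. For $r\in[1,2]$, the threshold of $x^{(r)}$ lies in $[\tau_1,2\tau_1]$. Hence every support in the definition of $K_I$ at $x^{(r)}$ contains all nodes with $w_i\ge6h\tau_1$.

Apply Lemma 6 to the functions $w(\Omega\setminus U)+r\,w(\Omega\cap U)$, where $\Omega\in\mathbb M_k$ ranges over the supports containing those nodes. The slopes lie in an interval of length $6h\tau_1m$. If $K_I>z$ at $x^{(r)}$, then $r$ is bad with parameter $3h\tau_1z/4$. These $r$ thus have measure at most $128m/z$.

Lemma 7 gives $\Pr[K_I>z]=O\big(m^{3/2}ht/(\sigma z)\big)$. By (7),

$$\mathbb E\,(K_I+m)^{2/3}=\widetilde O\big(m\,(h\rho_0)^{2/3}\big).$$

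Substituting this into Theorem 1, with $\mu\le h^{2/3}$ and $\theta^{-4/3}=O(h^{8/3})$, proves the bound. ∎

Wavelet trees have $h=O(\log n)$. If $f\in\mathcal M_k$, then $\rho_0=1$, and the projection with $p=2$ is the maximum-likelihood estimate of $f$. Theorem 3 computes this estimate exactly in expected time $\widetilde O(n)$, for every tree-sparse $f$, every $k$, and every $\sigma>0$.

## References

[1] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inform. Theory*, 2010.

[2] C. Cartis and A. Thompson, "An exact tree projection algorithm for wavelets," *IEEE Sig. Proc. Let.*, 2013.

[3] A. Backurs, P. Indyk, and L. Schmidt, "Better approximations for tree sparsity in nearly-linear time," in *SODA*, 2017.

[4] C. Hegde, P. Indyk, and L. Schmidt, "A fast approximation algorithm for tree-sparse recovery," in *ISIT*, 2014.

[5] D. Donoho, "CART and best-ortho-basis: a connection," *Annals of Stat.*, 1997.

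[6] L. Huang, Y. Jin, J. Li, and H. Wang, "Improved algorithms for structured sparse recovery," arXiv:1701.05674, 2017.

[7] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk, "On problems equivalent to (min,+)-convolution," *ACM Trans. Algorithms*, 2019.

[8] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[9] S. Chi, R. Duan, T. Xie, and T. Zhang, "Faster min-plus product for monotone instances," in *STOC*, 2022.

[10] K. Bringmann and A. Cassis, "Faster 0-1-knapsack via near-convex min-plus-convolution," in *ESA*, 2023.

[11] K. Bringmann, A. Dürr, and A. Polak, "Even faster knapsack via rectangular monotone min-plus convolution and balancing," in *ESA*, 2024.

[12] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

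[13] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[14] K. Mulmuley, U. Vazirani, and V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

[15] R. Beier and B. Vöcking, "Probabilistic analysis of knapsack core algorithms," in *SODA*, 2004.

[16] D. Weiss and B. Taskar, "Structured prediction cascades," in *AISTATS*, 2010.

[17] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, 1976.
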